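# A lower bound with optimal exponent for the gap in the upper estimate for the Clarke subdifferential of an infimal value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a compactness condition, the Clarke subdifferential of $\varphi(x)=\inf_y\max_{0\le k\le s}g_k(x,y)$, with continuously differentiable $g_k$, lies in a set built from Lagrange multipliers. Dorsch, Jongen and Shikhman, and later Boţ, asked when the two sets coincide. We show that equality can be out of reach even if the data and the number of inner variables may be chosen freely. There is a 1-Lipschitz function on $\mathbb R^n$ such that, in each of its representations, the two sets are somewhere at Hausdorff distance at least $c_n(s+1)^{-4/(n+1)}$. The exponent is optimal in every dimension. Every 1-Lipschitz function has a representation of any prescribed finite smoothness with error at most $\varepsilon$ at all points and $s=O(\varepsilon^{-(n+1)/4})$, up to a power of $\log(1/\varepsilon)$ when $n\ge2$.

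**Key Words.** infimal value function, Clarke subdifferential, Lagrange multipliers, extended formulations

**AMS subject classification.** 49J52, 90C31, 52A27

## 1 Motivation and preliminary results

Given continuously differentiable functions $g_0,\dots,g_s:\mathbb R^n\times\mathbb R^m\to\mathbb R$, put
$$\sigma(x,y):=\max_{0\le k\le s}g_k(x,y),\qquad \varphi(x):=\inf_{y\in\mathbb R^m}\sigma(x,y),\qquad M(x):=\{y:\sigma(x,y)=\varphi(x)\}.$$
With $\Delta_s$ the unit simplex of $\mathbb R^{s+1}$, let
$$V(x,y):=\Big\{\sum_k\mu_kD_xg_k(x,y):\ \mu\in\Delta_s,\ \sum_k\mu_kD_yg_k(x,y)=0,\ \mu_k=0\text{ if }g_k(x,y)<\sigma(x,y)\Big\}$$
and $V(x):=\bigcup_{y\in M(x)}V(x,y)$. We use the following assumption from [8].

**Condition C\*.** *For each $x$, every minimizing sequence of $\sigma(x,\cdot)$ has a convergent subsequence, and $M$ is locally bounded.*

**Theorem 1** ([4, Theorem 4 and Remark 1]) *Under Condition C\*, the function $\varphi$ is locally Lipschitz and its Clarke subdifferential satisfies*
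$$\partial^C\varphi(x)\subseteq\operatorname{conv}V(x)\quad\forall x\in\mathbb R^n.\tag{1}$$

Dorsch, Jongen and Shikhman [8] first proved (1) under their stronger Compactness Condition CC. Both conditions hold if
$$\sigma(x,y)\to+\infty\ \text{ as }\|y\|\to\infty,\ \text{ uniformly for }x\text{ in bounded sets}.\tag{2}$$

The question of equality in (1) is raised in [8] and [4]. Equality holds for convex data [4, Theorem 6]. For definable data it holds almost everywhere by a theorem of Pauwels [16], which was extended to constrained problems in [3]. A nonsmooth objective for which the analogous formula fails on a whole interval is also given in [16].

These results concern given data, but only the right-hand side of (1) depends on the data. For instance, $g_{0,1}=\pm(x+y^3)$ gives $\varphi=0$ and $V(0)=[-1,1]$, whereas $g_0=y^2$ gives the same $\varphi$ with equality. A similar dependence is observed in [5]. We ask how far (1) can be improved by choosing the data as well as possible.

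A *representation* of $f:\mathbb R^n\to\mathbb R$ is a family $g_0,\dots,g_s$ as above, with any $m$, which fulfills Condition C\* and has $\varphi=f$. Its *gap* is
$$\sup\{\operatorname{dist}(v,\partial^Cf(x)):x\in\mathbb R^n,\ v\in\operatorname{conv}V(x)\}.$$
We show that the best gap which can be guaranteed for 1-Lipschitz functions has order $s^{-4/(n+1)}$, up to logarithms when $n\ge2$. We know of no earlier lower bound valid for all representations of a function. The obstruction is that multiplier sets can jump only $O(s^2)$ times along iterated limits, whatever $m$ is.

We write $\mathbb B$ for the closed Euclidean unit ball, $h_A$ for the support function of $A$, $|A|$ for its Lebesgue measure and $\#A$ for its cardinality. From [6] we use the closedness of the graph of $\partial^Cf$, Lebourg's mean value theorem and the rule for finite maxima. The Fréchet subdifferential satisfies
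$$\partial^F\varphi(x)\subseteq V(x,y)\quad\forall y\in M(x).\tag{3}$$
Indeed, $\sigma\ge\varphi$ with equality at $(x,y)$. So $v\in\partial^F\varphi(x)$ gives $(v,0)\in\partial^F\sigma(x,y)\subseteq\partial^C\sigma(x,y)$, and the last set is the convex hull of the active gradients.

Two further facts will be needed.

- An upper semicontinuous map from a complete metric space to the nonempty compact subsets of $\mathbb R^d$ is Hausdorff continuous at a dense set of points [12].
- A nonempty semialgebraic set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X=\dim\operatorname{cl}X$ [2, Section 2.8].

## 2 The main result

We begin with a function whose subdifferential grows in a prescribed way along iterated limits.

**Lemma 2** *Let $A_0\subseteq\dots\subseteq A_J$ be compact convex sets with $0\in\operatorname{int}A_0$. There are a compactly supported Lipschitz function $f$, with $\partial^Cf\subseteq A_J$ everywhere, and nonempty sets $E_0,\dots,E_J$ such that $\partial^Ff=\partial^Cf=A_j$ on $E_j$ and $E_j\subseteq\operatorname{cl}E_{j-1}$ for $j\ge1$.*

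**Proof.** For $J=0$ take $f=\min\{0,h_{A_0}-1\}$ and $E_0=\{0\}$. Suppose that $\tilde f$ has been constructed for $A_0,\dots,A_{J-1}$. Put
$$\vartheta(t):=\Big|[0,t]\setminus\bigcup_{i\ge1}[2^{-i},2^{-i}+4^{-i}]\Big|=t+O(t^2),\qquad F:=\min\{0,\vartheta\circ h_{A_J}-1\}.$$
Then $\nabla F\in A_J$ almost everywhere, and $F$ is constant on each of the disjoint shells $\{2^{-i}<h_{A_J}<2^{-i}+4^{-i}\}$. For each $i$, add to $F$ a copy $\rho_i\tilde f((\cdot-x_i)/\rho_i)$ which is supported in the $i$-th shell and bounded by $4^{-i}$ in absolute value. Call the sum $f$.

The partial sums have gradients in $A_J$ almost everywhere. Hence $f(x')-f(x)\le h_{A_J}(x'-x)$ and $\partial^Cf\subseteq A_J$. Since $f(x)=f(0)+h_{A_J}(x)+O(\|x\|^2)$, both subdifferentials equal $A_J$ at $0$. Take $E_J=\{0\}$ and, for $j<J$, let $E_j$ be the union of the corresponding sets of all copies. ■

**Theorem 3** *For each $n\ge1$ there are constants $c,C>0$ with the following properties.*

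*(a) There is a compactly supported 1-Lipschitz function on $\mathbb R^n$ such that each of its representations, with any $m$ and $s$, has gap at least $c(s+1)^{-4/(n+1)}$.*

*(b) Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, let $r\ge1$ be an integer and let $0<\varepsilon\le1/8$. Then $f$ has a representation by $C^r$ functions which satisfies (2), has gap at most $\varepsilon$, and has*
$$s\le C\varepsilon^{-(n+1)/4}\big(\log(1/\varepsilon)\big)^C.\tag{4}$$
*For $n=1$ the logarithmic factor can be omitted.*

**Proof of (a).** Fix $s$. The symmetric matrices of order $s+1$ form a space of dimension $D:=(s+1)(s+2)/2$. For such a matrix $G$ put $\Lambda(G):=\{\mu\in\Delta_s:G\mu=0\}$. The map $\Lambda$ is semialgebraic and upper semicontinuous. Its domain $F_0$ is closed and consists of singular matrices, so $\dim F_0<D$.

Inductively, let $Z_j$ be the set of discontinuity points of $\Lambda|_{F_j}$ and put $F_{j+1}:=\operatorname{cl}Z_j$. These sets are semialgebraic by the Tarski–Seidenberg theorem. If $F_j\ne\emptyset$, then $X:=F_j\setminus Z_j$ is dense in $F_j$. Thus $Z_j=\operatorname{cl}X\setminus X$ and $\dim F_{j+1}<\dim F_j$ (cf. [7]). Consequently $F_D=\emptyset$.

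Next we build a long chain of convex sets, using separated directions as in [9]. For $\varepsilon\le1/8$ choose at least $c'\varepsilon^{-(n-1)/2}$ unit vectors $\theta_i$ whose pairwise inner products are at most $1-4\varepsilon$, where $c'>0$ depends only on $n$. Start from $A_0=\frac12\mathbb B$ and adjoin the points
$$(\tfrac12+2l\varepsilon)\theta_i,\qquad 1\le l\le1/(4\varepsilon),$$
one at a time in the lexicographic order of $(l,i)$, taking convex hulls. Each new point exceeds the preceding set by at least $2\varepsilon$ in its direction $\theta_i$. For $\varepsilon=c(s+1)^{-4/(n+1)}$ with $c$ small, there are at least $D$ steps. We obtain
$$A_0\subseteq\dots\subseteq A_D\subseteq\mathbb B,\qquad A_j\not\subseteq A_{j-1}+\varepsilon\mathbb B.\tag{5}$$

For each $s$ apply Lemma 2 to this chain, and rescale the resulting functions so that their supports lie in disjoint open balls inside $\mathbb B$. Their sum $f$ is 1-Lipschitz.

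Suppose that $f$ has a representation $g_0,\dots,g_s$ with gap at most $\varepsilon$. Let $E_0,\dots,E_D$ be the sets belonging to this $s$, and define the continuous matrix function
$$G(x,y):=\big(D_yg_k\cdot D_yg_l\big)_{k,l}+\operatorname{diag}(\sigma-g_k)_k.$$
Both summands are positive semidefinite. Therefore
$$V(x,y)=\Big\{\sum_k\mu_kD_xg_k(x,y):\mu\in\Lambda(G(x,y))\Big\}.$$

We claim that for each $x\in E_j$ there is $y\in M(x)$ with $G(x,y)\in F_j$. For $j=0$ this follows from (3), since Condition C\* gives $M(x)\neq\emptyset$. For $j\ge1$ take $x_i\to x$ with $x_i\in E_{j-1}$, and $y_i\in M(x_i)$ with $G(x_i,y_i)\in F_{j-1}$. By local boundedness and continuity we may assume that $y_i\to y\in M(x)$. Then $G(x,y)\in F_{j-1}$.

If $\Lambda|_{F_{j-1}}$ were continuous at $G(x,y)$, then (3) would give
$$A_j\subseteq V(x,y)=\lim_iV(x_i,y_i)\subseteq A_{j-1}+\varepsilon\mathbb B,$$
contrary to (5). This proves the claim, which for $j=D$ contradicts $F_D=\emptyset$. ■

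**Remark 1** Counting about $s^2$ parameters is a known way to show that a single polytope has no small lifted description [11]. Here the count bounds the number of successive jumps instead. It therefore applies even for $n=1$, where every subdifferential is an interval.

## 3 A reduction to linear systems and the one-dimensional case

For $1\le j\le J$ put $\Gamma_j:=\{\gamma\in[0,1]^J:\gamma_i=0\text{ if and only if }i\le j\}$. A *switching system of size $s$* for sets $Q_1,\dots,Q_J\subseteq\mathbb R^n$ consists of vectors $a_0,\dots,a_s\in\mathbb R^n$ and affine maps $b_0,\dots,b_s:\mathbb R^J\to\mathbb R^q$, for some $q$, such that
$$\Big\{\sum_k\mu_ka_k:\mu\in\Delta_s,\ \sum_k\mu_kb_k(\gamma)=0\Big\}=Q_j\qquad\forall j,\ \forall\gamma\in\Gamma_j.$$
Theorem 3(b) will follow from the next statement, whose bound does not depend on $J$.

**Proposition 4** *Let $P_1\subseteq\dots\subseteq P_J\subseteq2\mathbb B$ be nonempty compact convex sets and let $0<\varepsilon\le1/8$. There are sets $Q_j$ with $P_j\subseteq Q_j\subseteq P_j+\varepsilon\mathbb B$ which have a switching system whose size satisfies a bound of the form (4). For $n=1$ no logarithmic factor is needed.*

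We first show that $O(L)$ variables can produce $L^2$ jumps.

**Lemma 5** *Let $\Pi$ be a bounded intersection of $\mathbb R^\nu_+$ with an affine subspace, let $G:\mathbb R^\nu\to\mathbb R^n$ be affine, and let $\rho\le\nu$. For each $l\le\rho$, suppose that $0\le t_l^1\le\dots\le t_l^J$ take at most $L^2$ values, where $L$ is an integer. Put*
$$\Pi_j:=\{\mu\in\Pi:\mu_l\le t_l^j\ \ \forall l\le\rho\}.$$
*Then the sets $G(\Pi_j)$ have a switching system of size at most $\nu+4\rho L$.*

**Proof.** Fix $l$. List the values of $t_l^j$ increasingly as $t_{bp}$, with $(b,p)\in\{1,\dots,L\}^2$ in lexicographic order, repeating the last value if necessary. Put $\gamma_{bp}:=\gamma_i$, where $i$ is the first index with $t_l^i=t_{bp}$. In variables $\beta_b,\xi_b\ge0$, impose
$$\sum_b\beta_b=1,\qquad\sum_b\xi_b=\mu_l,\qquad\xi_b\le t_{bL}\beta_b\quad(1\le b\le L),$$
$$\sum_b\gamma_{b1}\beta_b=0,\qquad\sum_b\gamma_{b,p+1}(\xi_b-t_{bp}\beta_b)\le0\quad(1\le p<L).$$

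Let $\gamma\in\Gamma_j$. Then $\gamma_{bp}$ vanishes exactly up to a pair $(b_0,p_0)$ with $t_{b_0p_0}=t_l^j$. The constraints force $\beta_b=\xi_b=0$ for $b>b_0$. In the last group of inequalities the terms with $b<b_0$ also vanish. That group therefore says precisely that $\xi_{b_0}\le t_{b_0p}\beta_{b_0}$ for $p_0\le p<L$. Hence $\xi_b\le t_l^j\beta_b$ for all $b$, and $\mu_l\le t_l^j$. Conversely, each $\mu_l\in[0,t_l^j]$ is feasible with $\beta_{b_0}=1$.

Including slack variables, this takes at most $4L$ nonnegative variables for each $l$. All variables are bounded uniformly in $\gamma\in[0,1]^J$. Add one more variable which makes their sum a large constant, and divide by this constant. Finally, use $\sum_k\mu_k=1$ to make $G$ and all equations homogeneous. ■

**Proof of Proposition 4 for $n=1$.** Round the endpoints of $P_j$ outwards to $\varepsilon\mathbb Z$. Apply Lemma 5 to $\Pi=\{(3+v,3-v):|v|\le3\}$, with $\nu=\rho=2$ and $L=\lceil\sqrt{7/\varepsilon}\rceil$. ■

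To pass to smooth data we use a construction in the manner of Whitney [18] and Kaufman [13].

**Lemma 6** *Let $F:\mathbb R^N\to[0,\infty)$ be 1-Lipschitz and let $r\ge1$ be an integer. For some $p$ there is a $C^r$ map $(U,H):\mathbb R^p\to\mathbb R^N\times\mathbb R$ whose range contains the graph of $F$ and lies in its epigraph, and for which $\|U(w)\|+H(w)\to\infty$ as $\|w\|\to\infty$.*

**Proof.** Put $b=8^{r+1}$ and $p=b^N$. Consider the closed $b$-adic cubes $Q\subseteq\mathbb R^N$ of side $b^{-i}$, $i\ge0$, with centers $c_Q$. Assign to each a closed ball $B_Q\subseteq\mathbb R^p$ of radius $8^{-i}$ as follows. For $i=0$ make the doubled balls disjoint. For the $p$ children of a cube of generation $i$, displace the center of its ball by $\frac128^{-i}$ in the $p$ coordinate directions. The doubled balls of the children are then disjoint and lie in the ball of the parent.

Let $\beta_Q$ be a rescaled translate of a fixed smooth function with values in $[0,1]$, equal to $1$ on $B_Q$ and to $0$ outside the doubled ball. If $Q$ has the parent $Q'$, put $z_Q:=(c_Q,\max_{Q'}F)$. For a unit cube put $z_Q:=(c_Q,F(0)+\|c_Q\|+\sqrt N)$ and $z_{Q'}:=(0,F(0))$. Every segment $[z_{Q'},z_Q]$ lies in the epigraph of $F$. Define
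$$(U,H_0):=(0,F(0))+\sum_Q\beta_Q\,(z_Q-z_{Q'}).$$

Each generation is a locally finite sum. For $i\ge2$ its derivatives up to order $r$ are $O(8^{ir}b^{-i})=O(8^{-i})$, so the map is $C^r$. Its values lie in the closure of the union of the segments. If nested cubes shrink to $\theta$, their balls shrink to a point at which the value is $(\theta,F(\theta))$.

Finally put $H(w):=H_0(w)+\|w\|^2(1-\sum_Q\beta_Q(w))$, where the sum is over the unit cubes. For each $w$, either $H(w)\ge\|w\|^2/2$ or $\beta_Q(w)\ge1/2$ for some unit cube $Q$. In the second case $\|U(w)\|\ge\|c_Q\|/2-\sqrt N$. This gives the growth property. ■

**Proof of Theorem 3(b), given Proposition 4.** It suffices to obtain the gap $2\varepsilon$. Let $Z:=(\varepsilon/\sqrt n)\mathbb Z^n\cap2\mathbb B$. Every $v\in\mathbb B$ is a convex combination of points of $Z$ within distance $\varepsilon$ of $v$. For $\zeta\in Z$ the set
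$$X_\zeta:=\{x:\operatorname{dist}(\zeta,\partial^Cf(x))\le\varepsilon\}$$
is closed. Put $d_\zeta:=\min\{1,\operatorname{dist}(\cdot,X_\zeta)\}$, with $d_\zeta=1$ if $X_\zeta$ is empty.

For each enumeration $\zeta_1,\dots,\zeta_J$ of $Z$, apply Proposition 4 to $P_j:=\operatorname{conv}\{\zeta_1,\dots,\zeta_j\}$. By repeating a pair $(a_k,b_k)$ and appending zero coordinates, we give all these systems the same $s$ and $q$. Put $\gamma(u):=(d_{\zeta_j}(u))_j$. Let $\Theta$ consist, over all enumerations, of the points
$$\big(u,\ f(u),\ (a_k)_k,\ (b_k(\gamma(u)))_k\big)\quad\text{with}\quad\gamma_1(u)\le\dots\le\gamma_J(u).$$
The set $\Theta$ is closed, its last two components are bounded, and every $u\in\mathbb R^n$ occurs as a first component. At each of these points $\gamma(u)\in\Gamma_j$ for some $j\ge1$, and then $P_j\subseteq\partial^Cf(u)+\varepsilon\mathbb B$. Thus every $(u,t,a,b)\in\Theta$ satisfies
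$$\Big\{\sum_k\mu_ka_k:\mu\in\Delta_s,\ \sum_k\mu_kb_k=0\Big\}\subseteq\partial^Cf(u)+2\varepsilon\mathbb B.\tag{6}$$

For arbitrary $\theta=(u,t,a,b)$ and $z\in\mathbb R^q$ put $l_k(x,z,\theta):=t+a_k\cdot(x-u)+b_k\cdot z$. We claim that, for some constant $C_1$,
$$\max_kl_k(x,z,\theta)\ge f(x)-C_1\|x-u\|\,\|z\|\qquad\forall x,\ \forall z,\ \forall\theta\in\Theta.\tag{7}$$
By Lebourg's theorem, $f(x)-f(u)=v\cdot(x-u)$ for a subgradient $v$ at some point of $[u,x]$. Let $j$ be the last index with $\gamma_j(u)\le\|x-u\|$. All points of $Z$ within distance $\varepsilon$ of $v$ are among $\zeta_1,\dots,\zeta_j$, so $v\in P_j$. Replacing the first $j$ entries of $\gamma(u)$ by zero gives a point $\gamma'\in\Gamma_j$. Hence some $\mu\in\Delta_s$ satisfies $\sum\mu_ka_k=v$ and $\sum\mu_kb_k(\gamma')=0$. Since $\|\gamma(u)-\gamma'\|\le\sqrt J\|x-u\|$, averaging the $l_k$ with the weights $\mu_k$ proves (7).

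Now let $\theta$ be arbitrary and $d:=\operatorname{dist}(\theta,\Theta)$. Passing to a nearest point of $\Theta$ changes $l_k$ by at most $d(C_2+\|x-u\|+\|z\|)$. So (7) gives
$$\max_kl_k(x,z,\theta)\ge f(x)-C_3\big(\|x-u\|^2+\|z\|^2+d+d^2\big),$$
with constants independent of $x,z,\theta$.

Apply Lemma 6 to $F=\operatorname{dist}(\cdot,\Theta)$ and denote the first component of $U(w)$ by $u(w)$. With $y=(w,z)$, define
$$e(x,y):=\|x-u(w)\|^2+\|z\|^2+H(w)+H(w)^2,\qquad g_k(x,y):=l_k(x,z,U(w))+(C_3+1)\,e(x,y).$$
These functions are $C^r$ and $\sigma\ge f+e$. For every $x$ some $y$ has $e(x,y)=0$, and there $\sigma(x,y)=f(x)$. Therefore $\varphi=f$ and $M(x)=\{y:e(x,y)=0\}$.

If $x$ and $e$ stay bounded, then so do $z$, $u(w)$ and $H(w)$, hence also $U(w)$ and $w$. This proves (2). Finally, for $y\in M(x)$ we have $U(w)=(x,f(x),a,b)\in\Theta$, $D_xg_k=a_k$ and $D_zg_k=b_k$. By (6), $V(x,y)$ lies in the convex set $\partial^Cf(x)+2\varepsilon\mathbb B$. ■

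## 4 The multidimensional case

It remains to prove Proposition 4 for $n\ge2$. Following Yannakakis [19], we obtain a linear system by writing the slacks of all required inequalities as nonnegative combinations of few nonnegative functions. We group the inequalities into patches and treat near and distant points separately. This idea comes from Shitov [17] and from Kwan, Sauermann and Zhao [15], who obtained square-root bounds for random polytopes and cyclic polygons. Those works treat one polytope, whereas we need one system for a whole chain of arbitrary convex sets.

Put $R:=3\sqrt n+2$ and $S(x,v):=1-x\cdot v$. A *chain* is now a finite family of convex bodies between $R^{-1}\mathbb B$ and $R\mathbb B$ which is totally ordered by inclusion. The polars $K^\circ$ of its members also form a chain. We denote the gauge of $K$ by $\|\cdot\|_K$. We write $X\lesssim Y$ if $X\le C(\log(1/\varepsilon))^CY$ with $C$ depending only on $n$.

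**Lemma 7** *Let $\mathcal K$ be a chain, let $\delta\ge\varepsilon$, and put $\mathcal R_\delta:=\{(x,v)\in\bigcup_{K\in\mathcal K}K\times K^\circ:S(x,v)\le\delta\}$. All nonnegative $a,b\in L^2(\mathbb R^n)$ satisfy*
$$\int_{\mathcal R_\delta}a(x)b(v)\,dx\,dv\lesssim\delta^{(n+1)/2}\|a\|_2\|b\|_2.$$

**Proof.** Let $f_1\le\dots\le f_J$ be finite convex functions of superlinear growth on $\mathbb R^d$, $d\le n$, with conjugates $f_j^*$. Let $\Omega_\delta$ consist of the $(x,t,v,u)$ such that $x,v\in[-2R,2R]^d$, $t+u-x\cdot v\le\delta$, and
$$t\ge f_j(x),\quad u\ge f_j^*(v)\quad\text{for some }j.$$
Note that $t+u-x\cdot v\ge0$ on this set. We prove by induction on $d$ that
$$\int_{\Omega_\delta}a(x,t)b(v,u)\lesssim\delta^{1+d/2}\|a\|_2\|b\|_2.\tag{8}$$

Let $d=1$. The intervals
$$D_j(x,t):=\{v\in[-2R,2R]:t+f_j^*(v)-xv\le\delta\}$$
increase with $j$. On $\Omega_\delta$ we may use the least index $j=j(v,u)$ with $f_j^*(v)\le u$. Put $W:=\delta+|D_{j(v,u)}(x,t)|$.

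Fix $(x,t)$. Then $v\in D_{j(v,u)}(x,t)$, and for each $v$ the variable $u$ lies in an interval of length $\delta$. With $D_0=\emptyset$, integration over the section of $\Omega_\delta$ gives
$$\int W^{-1}\,dv\,du\le\delta\sum_j\frac{|D_j|-|D_{j-1}|}{\delta+|D_j|}\le\delta\log(1+4R/\delta).$$

Now fix $(v,u)$, and hence $j$. Then $t\in[xv-u,xv-u+\delta]$, and $x$ lies in the interval $X:=\{x'\in[-2R,2R]:f_j(x')\le x'v-u+\delta\}$. For $v'\in D_j(x,t)$ and $x'\in X$, Fenchel's inequality yields $(v'-v)(x'-x)\le2\delta$. Thus
$$|D_j(x,t)|\le\min\{4R,\ 4\delta/\operatorname{dist}(x,\partial X)\},$$
and $\int W\,dx\,dt\lesssim\delta^2$. The Cauchy–Schwarz inequality for $aW^{-1/2}$ and $bW^{1/2}$ proves (8).

For $d>1$ write $x=(x',\xi)$ and $v=(v',\omega)$, and put $k_j(x',\omega):=\min_\xi(f_j(x',\xi)-\xi\omega)$. The conjugate of $f_j(x',\cdot)$ is $-k_j(x',\cdot)$. The functions $k_j(\cdot,\omega)$ satisfy our assumptions and have the conjugates $f_j^*(\cdot,\omega)$.

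Take a point of $\Omega_\delta$ with index $j$. The numbers $t-k_j-\xi\omega$ and $k_j+u-x'\cdot v'$ are nonnegative and have sum at most $\delta$. Consequently, for every $\tau\in[k_j,k_j+\delta]$:

- $(\xi,t,\omega,\delta-\tau)$ lies in the set $\Omega_{2\delta}$ of the functions $f_j(x',\cdot)$;
- $(x',\tau,v',u)$ lies in the set $\Omega_{2\delta}$ of the functions $k_j(\cdot,\omega)$.

For given $(x',\omega,\tau)$, let $A$ be the integral of $a$ over the $(\xi,t)$ in the first relation, and let $B$ be the integral of $b$ over the $(v',u)$ in the second. The left side of (8) is at most $\delta^{-1}\int AB$. By $L^2$ duality, the cases $1$ and $d-1$ give $\|A\|_2\lesssim\delta^{3/2}\|a\|_2$ and $\|B\|_2\lesssim\delta^{(d+1)/2}\|b\|_2$. This proves (8).

The lemma is immediate for $\delta\ge1$. For $\delta<1$ use the functions $\frac12\|\cdot\|_K^2$, whose conjugates are $\frac12\|\cdot\|_{K^\circ}^2$. Put $\tilde a(\alpha x,\alpha^2/2):=a(x)$ and $\tilde b(\beta v,\beta^2/2):=b(v)$ for $\alpha,\beta\in[1,2]$, and extend by zero. The Jacobians lie in $[1,2^{n+1}]$. If $(x,v)\in\mathcal R_\delta$ and $|\alpha-\beta|\le\sqrt\delta$, the lifted pair lies in $\Omega_{5\delta}$, because $\frac12(\alpha-\beta)^2+\alpha\beta S(x,v)\le5\delta$. These $(\alpha,\beta)$ have measure at least $\sqrt\delta$, so (8) with $d=n$ gives the assertion. ■

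For $p\in\operatorname{int}K$ consider the centered Macbeath region
$$\mathcal M_K(p):=(K-p)\cap(p-K)=\{h:|h\cdot v|\le S(p,v)\ \ \forall v\in K^\circ\}.$$
It increases with $K$, lies in $R\mathbb B$, and contains $(\delta/R)\mathbb B$ if $\|p\|_K\le1-\delta$. Put $\lambda:=1/(24n)$ and $T_K(p):=p+\lambda\mathcal M_K(p)$. The next proof adapts the packing argument of [10] and a volume relation of the kind used in [1].

**Lemma 8** *For a chain $\mathcal K$ and $\varepsilon\le\delta\le1/8$ there is a finite set $\mathcal N_\delta$ of pairs $(p,K)$, with $K\in\mathcal K$ and $\|p\|_K=1-\delta$, which has the following properties.*

*(i) If $K'\in\mathcal K$ and $\|p'\|_{K'}=1-\delta$, then some $(p,K)\in\mathcal N_\delta$ satisfies $K\subseteq K'$ and $p'-p\in3\lambda\mathcal M_{K'}(p)$.*

*(ii) The function $a:=\sum_{\mathcal N_\delta}1_{T_K(p)}/|T_K(p)|$ satisfies $\#\mathcal N_\delta\lesssim\|a\|_2\lesssim\delta^{-(n+1)/2}$.*

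**Proof.** Go through $\mathcal K$ in increasing order. For each body, add pairs for as long as the sets $T_K(p)$ can be kept disjoint. The process ends for reasons of volume. Every $T_{K'}(p')$ then meets a chosen $T_K(p)$ with $K\subseteq K'$. Evaluating $S(\cdot,v)$ at a common point shows that
$$\frac{1-\lambda}{1+\lambda}\le\frac{S(p',v)}{S(p,v)}\le\frac{1+\lambda}{1-\lambda}\qquad\forall v\in K'^\circ,$$
which implies (i).

For a chosen pair put $D:=\{v\in K^\circ:S(p,v)\le2\delta\}$. We claim that
$$|\mathcal M_K(p)|\,|D|\ge\frac{\delta^{n+1}}{n^n(n+1)!}.\tag{9}$$
Take $v_0\in K^\circ$ with $S(p,v_0)=\delta$. Both $v_0$ and $(1-\delta)v_0$ belong to $D$. Choose $v_1,\dots,v_n\in D$ with maximal absolute determinant. Write $v_i=v_0+(v_i-v_0)$, expand the determinant, and compare each term with a simplex in $D$. This gives $|\det(v_1,\dots,v_n)|\le(n+1)!\,|D|/\delta$.

Suppose that $|h\cdot v_i|\le\delta/(2n)$ for $1\le i\le n$. By Cramer's rule, $|h\cdot v|\le\delta/2$ on $D$. For $v\in K^\circ\setminus D$, the point $v_0+\delta(v-v_0)/(S(p,v)-\delta)$ lies in $D$, whence $|h\cdot v|\le S(p,v)$. Thus $h\in\mathcal M_K(p)$. Computing the volume of the parallelepiped of these $h$ gives (9).

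Since $T_K(p)\times D\subseteq\mathcal R_{4\delta}$, disjointness, (9) and Lemma 7 yield
$$\|a\|_2^2=\sum_{\mathcal N_\delta}|T_K(p)|^{-1}\lesssim\delta^{-n-1}\int_{\mathcal R_{4\delta}}a(x)1_{R\mathbb B}(v)\lesssim\delta^{-(n+1)/2}\|a\|_2.$$
Finally, $\#\mathcal N_\delta=\|a\|_1$ and $a$ is supported in $R\mathbb B$. ■

The last lemma lets us compare indices by means of very few bounds of the type allowed in Lemma 5. For a list $\Psi$ of functions, $\operatorname{cone}\Psi$ denotes the set of their nonnegative linear combinations.

**Lemma 9** *Let $\ell\ge1$ be an integer and $0<\eta<1$. There is a list $\Psi$ of at most $6\ell^2$ nonnegative functions on $\{0,\dots,2^\ell-1\}$, including $1$ and $i\mapsto\eta^{-i}$, with the following property. For each index $k$ there are $H_k\in\operatorname{cone}\Psi$ and numbers $c_{k\psi}\ge0$ such that*
$$H_k\le\ell,\qquad H_k(k)=0,\qquad H_k-1+\sum_{\psi\in\Psi}c_{k\psi}\psi\in\operatorname{cone}\Psi,\qquad c_{k\psi}\psi(i)\le\eta\ \ \forall i<k.$$

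**Proof.** Write $i=\sum_{a=1}^\ell i_a2^{\ell-a}$ in binary. For fixed $k$ put
$$\rho_a(i):=\eta^{(k_a-i_a)2^{\ell-a}},\qquad\pi_a:=\rho_1\cdots\rho_a,\qquad\pi_0:=1,\qquad d_a:=|1-\rho_a|.$$
Each of $d_b$, $\pi_{b-1}d_b$ and $\pi_{a-1}d_ad_b$, for $a<b$, is a positive multiple of a function which depends on $k$ only through the digits $k_a,k_b$ involved. Let $\Psi$ list these functions, together with $1$ and $\eta^{-i}$.

If $k_b=1$, then $d_b=1-\rho_b\in[0,1]$. Otherwise $d_b=\rho_b-1$. Put $H_k:=\sum_{k_b=1}d_b$. Applying $1-\pi_b=\sum_{a\le b}\pi_{a-1}(1-\rho_a)$ twice, we get
$$H_k-1=\sum_{k_b=0}\pi_{b-1}d_b+\sum_{\substack{a<b\\k_a=k_b=1}}\pi_{a-1}d_ad_b-\sum_{\substack{a<b\\k_a=0,\ k_b=1}}\pi_{a-1}d_ad_b-\pi_\ell.$$
The subtracted terms are multiples of different members of the list, and they define the $c_{k\psi}$.

Let $i<k$. Then $\pi_\ell(i)=\eta^{k-i}\le\eta$. If a term of the third sum is nonzero at $i$, then $i_a\ne k_a$. The first $a$ digits of $i$ therefore form a strictly smaller number than those of $k$, and the term is at most $\pi_a(i)\le\eta$. ■

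**Proof of Proposition 4 for $n\ge2$.** We may assume that $\varepsilon$ is a power of $2$, and it suffices to reach the accuracy $O(\varepsilon)$. Put $N:=\varepsilon^{-(n+1)/2}$.

Suppose first that $\mathbb B\subseteq P_1\subseteq\dots\subseteq P_J\subseteq R\mathbb B$. We construct data for Lemma 5 such that
$$(1-2\varepsilon)P_j\subseteq G(\Pi_j)\subseteq(1+3\varepsilon)P_j.\tag{10}$$

*Step 1. The points.* Apply Lemma 8 to the chain $\{P_j\}$ with $\delta=\varepsilon$. Number the resulting pairs as $(w_i,K_i)$, $i\in I=\{0,1,\dots,\#I-1\}$, so that the $K_i$ increase. Then $\#I\lesssim N$, and $I_j:=\{i:K_i\subseteq P_j\}$ is a nonempty initial segment of $I$.

Call $(x,j)$ a *test* if $h_{P_j}(x)=1$. For a test, choose $w$ with $\|w\|_{P_j}=x\cdot w=1-\varepsilon$. Lemma 8(i) provides $i\in I_j$ with $S(x,w_i)\le2\varepsilon$. Hence
$$(1-2\varepsilon)P_j\subseteq\operatorname{conv}\{w_i:i\in I_j\}\subseteq P_j.\tag{11}$$
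Let $\ell\ge1$ be the least integer with $2^\ell\ge\#I$. Put $\alpha:=20\ell$ and $\kappa:=\lceil\sqrt N\rceil$.

*Step 2. The patches.* For each power of two $\delta\in[\varepsilon,1/8]$, let $\mathcal N_\delta$ be given by Lemma 8 for the chain $\{P_j^\circ\}$. Call $(p,K)\in\mathcal N_\delta$ and $i\in I$ *incident* if $K_i\subseteq K^\circ$ and $S(p,w_i)\le4\alpha\delta$. In that case $T_K(p)\times T_{K_i}(w_i)\subseteq\mathcal R_{16\alpha\delta}$. By Lemmas 7 and 8(ii), the number of incidences is therefore
$$\lesssim(\alpha\delta)^{(n+1)/2}\,\delta^{-(n+1)/2}\,N\lesssim N.\tag{12}$$

For a test $(x,j)$, choose the largest of these $\delta$ for which
$$\#\{i\in I_j:S(x,w_i)\le\alpha\delta\}\le\kappa,\tag{13}$$
and take $\delta=\varepsilon$ if there is none. Lemma 8(i) assigns to $p':=(1-\delta)x$ a pair $(p,K)\in\mathcal N_\delta$ with $P_j\subseteq K^\circ$ and $p'-p\in3\lambda\mathcal M_{P_j^\circ}(p)$. Note that
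$$S(p',v)=(1-\delta)S(x,v)+\delta.\tag{14}$$

Unless $\delta=1/8$, more than $\kappa$ indices $i\in I_j$ satisfy $S(x,w_i)\le2\alpha\delta$. By (14), all of them are incident with $(p,K)$. In view of (12) and $\#\mathcal N_{1/8}\lesssim1$, only $\lesssim\sqrt N$ triples $(\delta,p,K)$ are used.

Let $\Delta$ be the largest absolute determinant of $n$ vectors in $\mathcal M_{P_j^\circ}(p)$. It lies in $[(\varepsilon/R)^n,R^n]$. A *patch* consists of all tests with the same $\delta$, $(p,K)$ and $\lfloor\log_2\Delta\rfloor$. There are $\lesssim\sqrt N$ patches.

In a given patch choose a test $(x^*,j^*)$ with largest $j^*$. Choose $e_1,\dots,e_n\in\mathcal M_{P_{j^*}^\circ}(p)$ with maximal absolute determinant. These vectors lie in $\mathcal M_{P_j^\circ}(p)$ for every test of the patch. By Cramer's rule, the coordinates of $p'-p$ in this basis are at most $6\lambda=1/(4n)$ in absolute value. Thus
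$$p'\in O:=\operatorname{conv}\{p\pm e_l/4:1\le l\le n\},$$
and
$$\tfrac34S(p,w_i)\le S(q,w_i)\le\tfrac54S(p,w_i)\qquad\forall q\in O,\ \forall i\in I_{j^*}.\tag{15}$$

If $\delta>\varepsilon$, put
$$L:=\{i\in I_{j^*}:S(p,w_i)\le\alpha\delta/2\},\qquad L_0:=\{i\in L:S(p,w_i)\le2\delta\}.$$
Relations (13)–(15), applied to $(x^*,j^*)$, give $\#L\le\kappa$. If $\delta=\varepsilon$, put $L=L_0=\emptyset$.

*Step 3. Functions shared by all patches.* We use a random version of superimposed codes [14]. Take independent uniformly random maps $\chi_1,\dots,\chi_T:I\to\{1,\dots,16\kappa\}$. Say that $\chi_t$ *isolates* $k\in L$ if no other element of $L$ has the value $\chi_t(k)$. This fails with probability at most $1/16$, so it fails for at least half of the maps with probability at most $2^T16^{-T/2}=2^{-T}$. Hence we can choose $T\lesssim1$ maps such that, in every patch, each $k\in L$ is isolated by at least $T/2$ of them.

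In a given patch and for $k\in L_0$, let $\omega_k$ be the average of the indicator functions of $\{\chi_t=\chi_t(k)\}$ over the maps which isolate $k$. On $L$ it equals $1$ at $k$ and $0$ elsewhere. In $\sum_k\omega_k$, each indicator $1_{\{\chi_t=c\}}$ has coefficient at most $2/T$. Therefore $2-\sum_k\omega_k$ is a nonnegative combination of these indicators.

Take $\Psi$ from Lemma 9, with $\eta$ to be chosen small, and restrict its members to $I$. Start a list $\Phi$ with all products $1_{\{\chi_t=c\}}\psi$, where $\psi\in\Psi$. Put
$$t^j_\psi:=\zeta+\max_{I_j}\psi,\qquad Z_j:=\sum_{\psi\in\Psi}\psi/t^j_\psi,$$
where $0<\zeta\le\eta$ is so small that $c_{k\psi}\zeta\le\eta$ for all $k$ and $\psi$. By Lemma 9,
$$H_k-1+2\eta Z_j\in\operatorname{cone}\Psi\qquad\forall k\in I\setminus I_j.\tag{16}$$

*Step 4. Functions belonging to one patch.* Put $i^*:=\max I_{j^*}$. For $q\in O$ define on $I$
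$$u_q(i):=S(q,w_i)-\delta,\qquad\tau_q:=\sum_{k\in L_0}\omega_k\,\big(u_q(k)+\delta H_k\big),$$
$$r_q(i):=u_q(i)+\varepsilon-\tau_q(i)+\eta^{i^*-i+1/2}.$$
By (15), $-\delta\le u_q(k)\le2\delta$ for $k\in L_0$, so $|\tau_q|\le(2\ell+4)\delta$.

We check that $r_q\ge0$. For $i>i^*$ the last term is at least $\eta^{-1/2}$. It dominates the other terms if $\eta$ is small, since they are bounded independently of $\eta$. For $i\le i^*$ and $\delta=\varepsilon$, we have $\tau_q=0$ and $u_q(i)+\varepsilon\ge0$. For $i\le i^*$ and $\delta>\varepsilon$ there are three cases:

- on $L_0$ we have $\tau_q=u_q$, because $H_k(k)=0$;
- on $L\setminus L_0$ we have $\tau_q=0$ and $u_q\ge\delta/2$;
- on $I_{j^*}\setminus L$ we have $u_q\ge(3\alpha/8-1)\delta\ge(2\ell+4)\delta$.

For each patch, add to $\Phi$ the $2n$ functions $r_q$ belonging to the vertices of $O$. Since $r_q$ is affine in $q$, every test $(x,j)$ of the patch has $r_{p'}\in\operatorname{cone}\Phi$.

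For such a test and each $k\in L_0$,
$$u_{p'}(k)+\delta H_k+2\eta Z_j\in\operatorname{cone}\Psi.$$
For $k\in I_j$ this holds because $u_{p'}(k)\ge0$ by (14). For $k\notin I_j$ it follows from $u_{p'}(k)\ge-\delta$ and (16). Multiply by $\omega_k$, sum over $k$, and add $2\eta(2-\sum_k\omega_k)Z_j$. The result is $\tau_{p'}+4\eta Z_j\in\operatorname{cone}\Phi$.

Since $j\le j^*$, the function $2\sqrt\eta\,Z_j-\eta^{i^*+1/2}\eta^{-i}$ also lies in $\operatorname{cone}\Psi\subseteq\operatorname{cone}\Phi$. Adding these two functions to $r_{p'}$ and using (14), we find for every test that
$$\Big(i\mapsto(1-\delta)S(x,w_i)+\varepsilon+6\sqrt\eta\,Z_j(i)\Big)\in\operatorname{cone}\Phi.\tag{17}$$
We take $\eta$ so small that, in addition, $6\sqrt\eta\,\#\Psi\le\varepsilon$.

*Step 5. The linear system.* Add to $\Phi$ the members of $\Psi$, the $n$ functions $i\mapsto R+(w_i)_l$, and one more nonnegative function which makes the sum of all members constant. Then $\#\Phi\lesssim\sqrt N$.

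Let $\Pi$ be the intersection of the nonnegative orthant with the affine hull of the vectors $\mu^i:=(\phi(i))_{\phi\in\Phi}$, $i\in I$. It is bounded, and there is an affine map $G$ with $G(\mu^i)=w_i$. Put
$$\Pi_j:=\{\mu\in\Pi:\mu_\psi\le t^j_\psi\ \ \forall\psi\in\Psi\}.$$
This set contains $\mu^i$ for $i\in I_j$, so (11) gives the first inclusion in (10). The identity expressed by (17) extends from the $\mu^i$ to their affine hull. For $\mu\in\Pi_j$ it yields $(1-\delta)S(x,G(\mu))\ge-2\varepsilon$. Hence $x\cdot G(\mu)\le1+3\varepsilon$ for every test $(x,j)$, which is the second inclusion.

After dividing $G$ by $1-2\varepsilon$, we have $P_j\subseteq G(\Pi_j)\subseteq P_j+7R\varepsilon\mathbb B$. Only $\#\Psi\lesssim1$ bounds depend on $j$, and each takes at most $\#I\lesssim N$ values.

*Step 6. Arbitrary sets.* Now let the $P_j$ be as in Proposition 4. For each of the $2n$ signed coordinate vectors $e$ put
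$$P_j^e:=\operatorname{conv}\big(P_j\cup(\mathbb B-3\sqrt n\,e)\big).$$
After translation by $3\sqrt n\,e$, Steps 1–5 apply to these sets. Every unit vector $\theta$ satisfies $\theta\cdot e\ge1/\sqrt n$ for some $e$, and then $h_{P_j^e}(\theta)=h_{P_j}(\theta)$. Consequently
$$\bigcap_e(P_j^e+7R\varepsilon\mathbb B)=P_j+7R\varepsilon\mathbb B.$$
Undo the translations, take the product of the $2n$ polytopes $\Pi$, and require their images in $\mathbb R^n$ to coincide. Lemma 5 turns this into a switching system of size $\lesssim\sqrt N=\varepsilon^{-(n+1)/4}$ for sets between $P_j$ and $P_j+7R\varepsilon\mathbb B$. This proves Proposition 4 and completes the proof of Theorem 3. ■

**Remark 2** In Theorem 3(b) the number $m$ of inner variables depends only on $n$, $r$ and $\varepsilon$, but it is very large, and the construction does not give $C^\infty$ data. For $n=1$ the optimal worst-case gap has exactly the order $s^{-2}$. For $n\ge2$ we do not know whether the logarithmic factor in (4) is necessary.
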